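# Tradeoffs of Kinship Matrices in Correcting Environmental Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear mixed models for genome-wide association studies are often fitted with a low-rank, thresholded or selected kinship matrix in order to correct environmental confounding. We ask how much any kinship matrix can achieve when the numbers of samples and SNPs are comparable and ancestry cannot be estimated consistently. First, we find the exact bias–variance frontier over kinship matrices computed from the genotypes, together with the weights that attain it. Every such matrix retains an explicit positive fraction of the bias of marginal regression. Second, we show that the obstruction is positivity. An affine combination of ordinary mixed-model estimators, all but one with a negative variance ratio, has no asymptotic bias. Its variance has a closed form and is the exact minimax risk among all estimators. The limit laws cover binomial genotypes, and the lower bounds are proved for Gaussian genotypes.

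## 1 Introduction

When both environment and allele frequencies vary with ancestry, a SNP can be associated with a trait that it does not affect. Linear mixed models (LMMs) address this through a kinship matrix. Wang, Aragam and Xing (2021) compare three constructions: the usual matrix, a low-rank truncation, and the thresholded matrix of Tucker et al. (2015). They rank these by the distance from their expectations to the environmental covariance, and credit the last two with correcting environmental confounding. Their comparison suggests a larger question: *What is the best of all kinship matrices, and does it remove the confounding?*

| Method | Bias retained | $n\times$variance |
|---|---|---|
| Marginal regression | 100% | 1.00 |
| LMM, fixed rank or fixed threshold | 100% | 1.00 |
| LMM, usual kinship matrix | 81% | 0.82 |
| Any kinship method, worst-case ancestry | at least 71% | see Theorem 3.1 |
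| Signed combination of two LMMs | 0% | 2.07 (minimax) |

*Table 1: Limiting errors for the weakly structured population of §4.*

Table 1 shows the answer in one example. The general results are as follows.

- In §3.1, we determine the best tradeoff between bias and variance that a kinship matrix can offer. The matrix may be an arbitrary function of the genotypes, and its tuning parameters may be fitted to the trait.
- In §3.2, we determine the best tradeoff among all estimators, and give a formula for the cost of removing the bias completely.
- In §3.3, we approach this optimum without knowing the model parameters.

## 2 Background

### 2.1 The mixed model

There are $n$ individuals, a candidate SNP $x$, and $q$ other SNPs forming the columns $z_j$ of $Z$. Let $K=ZZ^T/q$ and $n/q\to\gamma\in(0,\infty)$. Ancestry is described by an unobserved matrix $U$ with orthonormal columns $u_1,\dots,u_r$, whose strengths are $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)\succ0$. The model is

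$$z_j=U\Theta^{1/2}f_j+e_j,\qquad x=U\Theta^{1/2}f+e,\qquad y=\beta x+\sqrt n\,U\eta+\xi. \tag{1}$$

Given all the genotype variables, $\xi\sim\mathcal N(0,\Omega)$ with $\Omega=\sigma_g^2K+\sigma_\epsilon^2I$. The term $\sqrt nU\eta$ is the environmental effect, and $f$ describes how the candidate's allele frequency varies with ancestry. The quantities $r$, $\Theta$, $\eta\neq0$ and $\sigma_g^2,\sigma_\epsilon^2>0$ are fixed.

The block model of Wang et al. corresponds to $U$ spanning the subpopulation indicators. For two subpopulations, $\theta$ is of order $nF_{ST}$. Principal components detect an axis only if $\theta>\sqrt\gamma$, and even then estimate it inconsistently (Patterson et al., 2006; Paul, 2007).

**Assumption A.** The pairs $(f_j,e_j)$ are independent, with $\mathbb Ef_jf_j^T=I$ and $\mathbb E|f_j|^8\le C$. Given $f_j$, the entries of $e_j$ are independent and centered, with eighth moments at most $C$ and variances tending to one uniformly. The vector $e$ has the same properties and is independent of these pairs. The rows of $U$ have norm at most $n^{-1/3}$.

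This includes standardized binomial genotypes with bounded $f_j$ and ancestral allele frequencies bounded away from 0 and 1. In the *Gaussian model*, all of $f_j,e_j,e$ are standard normal.

After rotating axes of equal strength, we may assume that $\eta_l\ne0$ exactly for $l\le k$, and that $\theta_1,\dots,\theta_k$ are distinct. We exclude the coincidences $\theta_i\theta_j=\gamma$, including $i=j$.

### 2.2 The kinship matrix

A symmetric weight matrix $M$ defines the estimator $\hat\beta_M=x^TMy/x^TMx$. The LMM estimator $\hat\beta(\mathcal K;s)$, with kinship matrix $\mathcal K$ and variance ratio $s$, takes $M=(sI+\mathcal K)^{-1}$.

**Definition.** A *kinship method* starts from symmetric matrices $\mathcal K_1,\dots,\mathcal K_N$ that are arbitrary functions of $Z$, where $\log N=o(n)$. Using $(Z,y)$, it selects an index $i$ and a function $\psi$ that is nonnegative and nonincreasing on the spectrum of $\mathcal K_i$. Its weight matrix is $M=\psi(\mathcal K_i)$, scaled so that $\operatorname{tr}M=n$. We require $\|M\|=O_P(1)$.

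The definition allows $s$ to be fitted by REML under the null. It also allows any rank, any threshold, regression on principal components, and selection of $o(n)$ SNPs using the trait. The norm condition holds, for example, when $\mathcal K_i\succeq0$, $\operatorname{tr}\mathcal K_i=O(n)$ and $s$ is bounded away from zero.

### 2.3 Spectral weights

Let $\mu_0$ be the Marchenko–Pastur law with ratio $\gamma$. The smallest and largest points of its support are $\lambda_*=(1-\sqrt\gamma)_+^2$ and $\lambda_+=(1+\sqrt\gamma)^2$. Define

$$\ell(p)=\frac{(1+p)(p+\gamma)}p,\qquad \varphi_\theta(\lambda)=\frac{\gamma(1+\theta)}{\theta(\ell(\theta)-\lambda)},\qquad \pi_\theta=\frac{(\theta^2-\gamma)_+}{\theta(\theta+\gamma)}.$$

An axis of strength $\theta$ is spread over the spectrum of $K$ according to the probability measure

$$\mu_\theta=\varphi_\theta\,\mu_0+\pi_\theta\,\delta_{\ell(\theta)}$$

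(Bai et al., 2007; Noiry, 2021). The corresponding measure for the trait is

$$\nu=W\mu_0+\sum_{l\le k}\eta_l^2\pi_{\theta_l}\delta_{\ell(\theta_l)},\qquad W(\lambda)=\sigma_\epsilon^2+\sigma_g^2\lambda+\sum_{l\le k}\eta_l^2\varphi_{\theta_l}(\lambda).$$

We write $\mu(g)=\int g\,d\mu$.

**Proposition 2.1.** *Under Assumption A, let $g$ be continuous on $[0,\infty)$ with $\mu_0(g)=1$. Then*

$$\sqrt n(\hat\beta_{g(K)}-\beta)\Rightarrow\mathcal N\Big(\sum_{l\le k}\sqrt{\theta_l}\,\eta_lf_l\,\mu_{\theta_l}(g),\ \nu(g^2)\Big).$$

Marginal regression has $g=1$, so $\mu_\theta(g)$ is the fraction of its bias that remains. Section S1 also verifies two special cases.

- The usual LMM with $s>0$ retains the fraction $|p|/(|p|+\theta)$, where $p<-\sqrt\gamma$ solves $\ell(p)=-s$.
- A fixed-rank kinship matrix retains all of the bias if $\theta_1,\dots,\theta_k<\sqrt\gamma$. For bounded or Gaussian genotypes, so does any fixed threshold in $(0,1)$.

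For weak structure, therefore, the usual matrix removes more bias than either construction that Wang et al. rank above it.

## 3 Error Analysis under Environmental Confounding

### 3.1 Error Analysis of Kinship Methods

Let $\bar u=U\eta/|\eta|$ be the direction of the environmental effect, and put

$$\rho(M)=\bar u^TM\bar u,\qquad \sigma^2(M)=|My|^2/n.$$

The frontier is expressed through

$$\bar\varphi=\sum_{l\le k}\frac{\eta_l^2}{|\eta|^2}\varphi_{\theta_l},\qquad \rho_*=\bar\varphi(\lambda_*),\qquad \Psi(t)=\int\frac{(t-\bar\varphi)_+^2}{W}\,d\mu_0.$$

**Theorem 3.1.** *Consider the Gaussian model with $\beta=0$ and $U$ uniformly distributed, and take any kinship method.*

*(a) For a SNP $x=c\bar u+e$ whose frequency follows the environment,*
$$\sqrt n\,\hat\beta_M=c|\eta|\,\rho(M)+\sigma(M)Y+o_P(1),$$
*where $Y\sim\mathcal N(0,1)$ is independent of $(U,Z,y)$.*

*(b) For every $t\ge\rho_*$,*
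$$\rho(M)\ \ge\ t-\sigma(M)\sqrt{\Psi(t)}-o_P(1). \tag{2}$$
*In particular, $\rho(M)\ge\rho_*-o_P(1)$.*

*(c) For $t>\rho_*$, let $g_t\ge0$ be continuous, equal to $(t-\bar\varphi)_+/W$ on $[0,\lambda_+]$, and zero at each $\ell(\theta_l)$. Then $M\propto g_t(K)$ is a kinship method that attains equality in (2). It does so for every $U$ and every genotype law satisfying Assumption A. Its limiting value of $\rho$ tends to $\rho_*$ as $t\downarrow\rho_*$.*

For a single confounded strength $\theta$, the theorem has the following consequences.

- The smallest fraction of bias that a kinship method can retain is
$$\rho_*=\frac{\gamma}{\gamma+\theta}\quad(\gamma\ge1),\qquad \rho_*=\frac{\gamma(1+\theta)}{(\sqrt\gamma+\theta)^2}\quad(\gamma\le1).$$
This is positive on both sides of the detection threshold.
- When $t<\bar\varphi(\lambda_+)$, the optimal method discards a positive fraction of all principal components and tapers the rest. Its weight matrix is a limit of ordinary LMM weights, with $sI+\mathcal K=(g_t(K)+\varepsilon I)^{-1}$ and $\varepsilon\downarrow0$.

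A positive floor also holds for discrete subpopulations. We do not claim that its constant is sharp.

**Proposition 3.2.** *In the Gaussian model, let $\beta=0$ and $r=1$, and let $\sqrt nu_1$ consist of independent fair signs. Then Theorem 3.1(a) holds, and every kinship method satisfies*
$$\rho(M)\ge\frac{4}{(3+e^{4\theta/\gamma})\|M\|}-o_P(1).$$

### 3.2 Error Analysis of Arbitrary Estimators

The importance of the bias depends on how differentiated the candidate is. For a sequence of estimators $\tilde\beta(x,y,Z)$ and $0<\kappa\le\infty$, define

$$\mathcal R_\kappa(\tilde\beta)=\lim_{B\to\infty}\liminf_{n\to\infty}\ \sup\ \mathbb E\min\{n(\tilde\beta-\beta)^2,B\}.$$

The supremum is over $|\beta|\le B/\sqrt n$ and all $U$ allowed by Assumption A. For finite $\kappa$ we draw $f\sim\mathcal N(0,\kappa I)$, so $\kappa=1$ describes a typical SNP. For $\kappa=\infty$ the supremum also runs over $|f|\le B$. Let

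$$R_\kappa=\min_{g:\ \mu_0(g)=1}\Big\{\nu(g^2)+\kappa\sum_{l\le k}\theta_l\eta_l^2\,\mu_{\theta_l}(g)^2\Big\}. \tag{3}$$

Here $g$ is continuous and may change sign. For $\kappa=\infty$, the penalty becomes the constraints $\mu_{\theta_l}(g)=0$.

**Theorem 3.3.** *In the Gaussian model, $\mathcal R_\kappa(\tilde\beta)\ge R_\kappa$ for every sequence of estimators, even if $\Theta,\eta,\sigma_g^2,\sigma_\epsilon^2$ are known. Equality holds for $\hat\beta_{g(K)}$, where $g$ is a minimizer in (3).*

The case of complete correction can be solved explicitly. The rational function $W$ has $k+1$ real zeros $-s_0,\dots,-s_k$, with $s_0>0$ and $s_1,\dots,s_k<-\lambda_+$. Let $p_j$ solve $\ell(p_j)=-s_j$ with $|p_j|>\sqrt\gamma$, and set

$$A_j=\frac{\prod_{l\le k}(1-p_j/\theta_l)}{\prod_{i\ne j}(1-p_j/p_i)},\qquad \mathcal G=\exp\Big\{\frac1\pi\int_0^\pi\log W(1+\gamma+2\sqrt\gamma\cos\phi)\,d\phi\Big\}.$$

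**Theorem 3.4.** *We have*

$$R_\infty=\mathcal G\prod_{l\le k}\max\Big(1,\frac{\gamma}{\theta_l^2}\Big)-\gamma\sigma_g^2=\sigma_g^2\Big(|p_0|\prod_{l=1}^k\frac{p_l}{\theta_l}-\gamma\Big). \tag{4}$$

*On the support of $\nu$, the minimizer is $g_\infty(\lambda)=-\sum_jA_j(p_j+\gamma)/(\lambda+s_j)$. In the Gaussian model, provided no $-s_j$ equals $\ell(\theta_l)$ for an unconfounded axis $l>k$, the estimator*

$$\hat\beta^\star=\sum_{j=0}^kA_j\,\hat\beta(K;s_j)$$

*satisfies $\sqrt n(\hat\beta^\star-\beta)\Rightarrow\mathcal N(0,R_\infty)$ for every $f$.*

We note two consequences.

- As $\eta\to0$, the quantity $\mathcal G-\gamma\sigma_g^2$ tends to the variance $R^\circ$ of the correctly specified LMM without confounding. In this limit, axes above the detection threshold are corrected at no cost. Each strength below it multiplies $R^\circ+\gamma\sigma_g^2$ by $\gamma/\theta_l^2$.
- For fixed $s$, adding $xx^T/q$ to $K$ leaves $\hat\beta(K;s)$ unchanged (Wang et al., 2021, Lemma S1.1). This Sherman–Morrison identity also holds for negative $s$ whenever the inverses exist. Hence one eigendecomposition gives $\hat\beta^\star$ for every SNP.

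### 3.3 Unknown Parameters

Define polynomials by $P_0=1$, $P_1=\lambda-1$ and $P_{j+1}=(\lambda-1-\gamma)P_j-\gamma P_{j-1}$. Fix a degree $d$, and compute

$$m_j=\frac{y^TP_j(K)y}n,\qquad S_{ij}=\frac{y^TP_i(K)P_j(K)y}n,\qquad H_{ij}=m_{i+j+1}\quad(0\le i,j\le d).$$

For finite $\kappa$, let $\hat c$ minimize $c^T(S+\kappa H)c$ subject to $c_0=1$. For $\kappa=\infty$, take $d\ge k$ and minimize $c^TSc$ subject to $c_0=1$ and $(Hc)_i=0$ for $1\le i\le k$. Only the second case requires knowing $k$. The computation takes $O(d)$ multiplications by $Z$ and $Z^T$.

**Proposition 3.5.** *Suppose that Assumption A holds and $\beta=O(n^{-1/2})$. With $M=\sum_j\hat c_jP_j(K)$, the estimator $\hat\beta_M$ has the limit law of Proposition 2.1 for the best polynomial of degree at most $d$ in (3). The limiting variance is estimated consistently by $\hat c^TS\hat c$. The minimum over these polynomials decreases to $R_\kappa$ as $d\to\infty$.*

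For example, when $k=1$ the weight $M=I-(m_2/m_3)(K-I)$ already removes all of the asymptotic bias.

## 4 Numerical Illustration

The numbers in this section come from the limit formulas, not from simulation. Take $\gamma=4$ and one axis with $\theta=1.6$, below the detection threshold of 2. Let $\sigma_g^2=0.3$, $\sigma_\epsilon^2=0.68$ and $\eta^2=0.02$.

The usual LMM with $s=\sigma_\epsilon^2/\sigma_g^2$ has $p=-20/3$ and retains 81% of the bias. The floor is $\rho_*=5/7$. Theorem 3.4 gives $p_0\approx-6.708$, $p_1\approx2.599$ and

$$\hat\beta^\star\approx1.45\,\hat\beta(K;2.305)-0.45\,\hat\beta(K;-9.138),\qquad R_\infty\approx2.07.$$

The unbiased weight of degree one has variance 2.97.

Complete correction is not worthwhile here for a single typical SNP, whose squared bias under marginal regression is only $\theta\eta^2=0.032$. It matters for strongly differentiated SNPs, and when estimates are summed over many SNPs whose biases align.

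## 5 Discussion

### 5.1 LMM and Other Deconfounding Methods

Residual stratification is well documented (Zaidi and Mathieson, 2020), and has been related to the inaccuracy of sample principal components (Neale Lab, n.d.). Theorem 3.1 shows that changing the kinship matrix cannot eliminate it.

Spectral deconfounding uses nonnegative weights and factors of diverging strength (Ćevid et al., 2020; Guo et al., 2022). Nava et al. (2026) connect it to mixed models. The closest precursor of our signed weights is the method of McKennan and Nicolae (2019), which enlarges the principal component adjustment to undo its attenuation. Their theory assumes $n^{3/2}/(q\theta)\to0$, which in our regime requires $\theta\gg\sqrt n$. Our results give exact optimal constants at bounded $\theta$, with a polygenic background. Negative variance ratios also arise, for different reasons, in Steinsaltz et al. (2020).

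### 5.2 Origins of the Techniques

Janzing and Schölkopf (2018) and Rendsburg et al. (2022) use spectral information to measure confounding. The usefulness of side information below a spectral threshold is familiar from message passing (Deshpande et al., 2018). Dudeja et al. (2024) build optimal matrix denoisers from spectral measures. Our Gaussian surrogate for the posterior follows the classical treatment of spherical models (Kosterlitz et al., 1976). Formula (4) has the form of a Szegő geometric mean with a Blaschke factor, and the constraints in §3.3 are Prony's equations.

### 5.3 Limitations

We assume unlinked SNPs, finitely many axes and a Gaussian polygenic effect. The sharp lower bounds concern uniformly random ancestry, and hence the worst case. Knowledge that ancestry is discrete may improve their constants.

## 6 Conclusion

When ancestry cannot be estimated consistently, kinship methods reduce environmental confounding only as far as the frontier (2). Signed combinations of the same mixed-model estimators remove it, and (4) is the exact cost of doing so.

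---

# Supplement

Limits of random quantities are in probability. We write $\varphi_l=\varphi_{\theta_l}$, $\pi_l=\pi_{\theta_l}$ and $y_0=y-\beta x$.

## S1 Proof of Proposition 2.1

We derive the spectral measures in the form needed under Assumption A.

**Lemma S1.1.** *We have $\|K\|=O_P(1)$. For continuous $g$, $n^{-1}\operatorname{tr}g(K)\to\mu_0(g)$ and*
$$u_l^Tg(K)a-\mu_{\theta_l}(g)\,u_l^Ta\to0,$$
*uniformly over any deterministic set of $O(n)$ unit vectors $a$. Moreover, for $|p|>\sqrt\gamma$ with $p\ne\theta,-\gamma$,*
$$\int\frac{p+\gamma}{\ell(p)-\lambda}\,d\mu_\theta(\lambda)=\frac p{p-\theta}. \tag{S1}$$

*Proof.* Latała (2005) bounds the expected norm of a matrix with independent centered entries $X_{ij}$ by a constant times
$$\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.$$
Apply this given the $f_j$. Since $\sum_j|f_j|^2=O_P(q)$, we obtain $\|K\|=O_P(1)$. The same bound shows that rescaling the entries of the $e_j$ to unit variance changes $K$ by $o_P(1)$ in norm. We may therefore assume $\mathbb Ez_jz_j^T=I+U\Theta U^T$.

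The trace limit is the Marchenko–Pastur theorem for independent standardized entries under a Lindeberg condition (Bai and Silverstein, 2010, Chapter 3). A perturbation of bounded rank does not affect it.

Fix a nonreal $\zeta=\ell(p)$ with $|p|>\sqrt\gamma$. Let $G=(K-\zeta)^{-1}$, so that $n^{-1}\operatorname{tr}G\to-1/(p+\gamma)$. Let $G_j$ be the resolvent with SNP $j$ omitted, and put $b_j=(1+z_j^TG_jz_j/q)^{-1}$. Then $|b_j|\le|\zeta|/|\operatorname{Im}\zeta|$ and
$$G-G_j=-\frac{b_j}qG_jz_jz_j^TG_j,\qquad I+\zeta G=\frac1q\sum_jb_jz_jz_j^TG_j.$$

Since $\mathbb E|a^Tz_j|^8\le C|a|^8$, the first identity gives $\mathbb E|u_l^T(G-G_j)a|^4=O(q^{-4})$. Burkholder's inequality then gives
$$\mathbb E|u_l^TGa-\mathbb Eu_l^TGa|^4=O(q^{-2}),$$
which permits a union bound over $O(n)$ vectors.

Next, $\mathbb E|z_j^TG_jz_j-\operatorname{tr}G_j|^2=O(n)$ and $\operatorname{tr}(G-G_j)=O(1)$. Hence $b_j\to(p+\gamma)/p$ in $L^2$, uniformly in $j$. Taking expectations in the second identity yields, uniformly in $a$,
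$$u_l^Ta+\zeta\,\mathbb Eu_l^TGa=\frac{(p+\gamma)(1+\theta_l)}p\,\mathbb Eu_l^TGa+o(1).$$
Therefore
$$\mathbb Eu_l^TGa=-\frac{p}{(p+\gamma)(p-\theta_l)}\,u_l^Ta+o(1).$$

Taking $a=u_l$ shows that this coefficient is the Stieltjes transform of a probability measure. Its boundary values on $|p|=\sqrt\gamma$ give the density $\gamma(1+\theta_l)/|p-\theta_l|^2=\varphi_l$ relative to the continuous part of $\mu_0$. The pole $p=-\gamma$, present when $\gamma>1$, gives mass $(1-1/\gamma)\varphi_l(0)$ at zero. The pole $p=\theta_l$, present when $\theta_l>\sqrt\gamma$, gives mass $\pi_l$ at $\ell(\theta_l)$. The measure is thus $\mu_{\theta_l}$, and (S1) follows, for real $p$ by continuation.

Finally, the functions $(\lambda-\zeta)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Together with $\|K\|=O_P(1)$, this extends the limits to continuous $g$. ∎

Given $Z$, we have $U^Tg(K)\xi=O_P(1)$ and $\xi^Tg(K)\xi=\operatorname{tr}(g(K)\Omega)+O_P(\sqrt n)$. The lemma therefore implies, for every continuous $g$,
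$$\frac{u_l^Tg(K)y_0}{\sqrt n}\to\eta_l\,\mu_{\theta_l}(g),\qquad \frac{y_0^Tg(K)y_0}n\to\nu(g). \tag{S2}$$

Now let $\mu_0(g)=1$. The vector $e$ is independent of $(Z,y_0)$, and $x^Tg(K)x/n\to1$. Hence
$$\sqrt n(\hat\beta_{g(K)}-\beta)=\sum_l\sqrt{\theta_l}\,\eta_lf_l\,\mu_{\theta_l}(g)+\frac{e^Tg(K)y_0}{\sqrt n}+o_P(1).$$
The conditional variance of the second term tends to $\nu(g^2)$. Applying the lemma to coordinate vectors gives $\|g(K)u_l\|_\infty\to0$, and Gaussian tails give $\|g(K)\xi\|_\infty=O_P(\sqrt{\log n})$. Lyapunov's theorem, applied given $(Z,y_0)$, proves the proposition. ∎

**The special cases in §2.3.** The formula for the usual LMM is (S1).

For fixed rank, $M$ is proportional to $I$ minus a bounded combination of projections on finitely many leading eigenvectors. Below the detection threshold, $\mu_{\theta_l}$ ($l\le k$) and $\nu$ have no atoms in $(0,\infty)$. These eigenvectors thus have vanishing overlap with $\bar u$ and $y_0/\sqrt n$.

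For bounded or Gaussian genotypes, Bernstein's inequality gives $\max_{i,j}|K_{ij}-\delta_{ij}|\to0$. A fixed threshold therefore leaves a diagonal matrix $I+o_P(1)$.

## S2 Proof of Theorem 3.1

Write $U=V(V^TV)^{-1/2}$, where $V$ has independent standard normal entries and columns $v_l$. This $U$ satisfies the row condition with probability tending to one, so the limits of S1 apply.

Fix $\bar\lambda$ with $\lambda_+<\bar\lambda<\min_l\ell(\theta_l)$. Let $\Pi$ be the spectral projection of $K$ on $[0,\bar\lambda]$, and put $T=(I-\Pi)V$. The limiting measures vanish near $\bar\lambda$, so Lemma S1.1 and (S2) also hold for functions with a jump there.

Let $\mathbb P$ be the true law with $\beta=0$. Given $(Z,T)$, define a surrogate law $\mathbb Q$ by
$$v_l\sim\mathcal N(T_l,\Pi\varphi_l(K))\ \text{ independently},\qquad y\mid V\sim\mathcal N(V\eta,\Omega).$$

Let $\mathcal E_n$ be the event that $\|K\|\le C$ and that $T^TT/n$ and each $n^{-1}\operatorname{tr}\Pi\varphi_l(K)$ are within $\iota_n$ of their limits, $\mathrm{diag}(\pi_l)$ and $1-\pi_l$. For large $C$ and $\iota_n\to0$ slowly enough, $\mathbb P(\mathcal E_n)\to1$.

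**Lemma S2.1.** *Let $\mathcal A_n$ be events determined by $(Z,V,y)$ and independent auxiliary randomness. If for some $c>0$ and all large $n$ we have $\mathbb Q(\mathcal A_n)\le e^{-cn}$ on $\mathcal E_n$, then $\mathbb P(\mathcal A_n)\to0$.*

*Proof.* For $0<\varepsilon<1/2$, let
$$\mathcal S=\{\|V^TV/n-I\|\le\varepsilon,\ |y|\le C_1\sqrt n\}.$$
For large $C_1$, $\mathbb P(\mathcal S)\to1$, and $\mathbb Q(\mathcal S)\to1$ uniformly on $\mathcal E_n$.

Fix $(Z,T)\in\mathcal E_n$. Up to constants, the conditional log densities of $(\Pi V,y)$ are
$$\mathbb P:\quad-\frac12\sum_l|\Pi v_l|^2+\frac q2\sum_l\frac{\theta_l}{1+\theta_l}u_l^TKu_l-\frac12\big|\Omega^{-1/2}(y-\sqrt nU\eta)\big|^2,$$
$$\mathbb Q:\quad-\frac12\sum_l\Big(1+\frac{\theta_l}\gamma\Big)|\Pi v_l|^2+\frac1{2\gamma}\sum_l\frac{\theta_l}{1+\theta_l}v_l^T\Pi Kv_l-\frac12\big|\Omega^{-1/2}(y-V\eta)\big|^2.$$

On $\mathcal S$ we have $\|U-V/\sqrt n\|\le\varepsilon$ and $|\Pi v_l|^2=n-|T_l|^2+O(\varepsilon n)$. Also $v_l^TKv_l=v_l^T\Pi Kv_l+T_l^TKT_l$. For large $n$, the log density ratio on $\mathcal S$ is therefore within $C_2\varepsilon n$ of a constant $c_n(Z,T)$, where $C_2$ does not depend on $\varepsilon$.

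Integrating over $\mathcal S$ gives $1\ge e^{c_n-C_2\varepsilon n}\mathbb Q(\mathcal S)$. Consequently
$$\mathbb P(\mathcal A_n\cap\mathcal S\mid Z,T)\le2e^{2C_2\varepsilon n}\,\mathbb Q(\mathcal A_n).$$
Choosing $\varepsilon<c/(2C_2)$ finishes the proof. ∎

Let $\mathcal F$ be the set of nonzero spectral projections of the $\mathcal K_i$ on half-lines $(-\infty,a]$. It depends only on $Z$ and has at most $nN$ members. Because $\psi$ is nonnegative and nonincreasing, $M$ and $M^2$ are nonnegative combinations of members of $\mathcal F$. The total weights are $\|M\|$ and $\|M\|^2$.

**Part (a).** Given $(U,Z)$, each $\bar u^TR\xi$ with $R\in\mathcal F$ is centered normal with variance at most $\|\Omega\|$. Hence $\bar u^TM\xi=O_P(\sqrt{\log(nN)})=o_P(\sqrt n)$. Since $e$ is independent of $(U,Z,y)$, we have $x^TMx/n\to1$ and $e^TMy/\sqrt n=\sigma(M)Y$. Expanding $x^TMy$ gives (a).

**Part (b).** Let $X$ be Gaussian with any mean and covariance $\Sigma$, where $\|\Sigma\|\le C_3$. For a projection $R$ and $a>0$,
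$$\mathbb Ee^{-a|RX|^2}\le\det(I+2aR\Sigma R)^{-1/2}\le\exp\{-a\operatorname{tr}(R\Sigma)+a^2C_3^2n\}.$$
So $|RX|^2\ge\operatorname{tr}(R\Sigma)-\varepsilon n$ except with probability $\exp\{-\varepsilon^2n/(4C_3^2)\}$.

Under $\mathbb Q$, the vector $V\eta/|\eta|$ has covariance $\Pi\bar\varphi(K)$, and $y$ has covariance at least $\Pi W(K)$. Both covariances are bounded on $\mathcal E_n$. Take a union bound over $\mathcal F$, apply Lemma S2.1, and use $\|U-V/\sqrt n\|\to0$. This gives
$$\rho(M)\ge\frac1n\operatorname{tr}\big(M\Pi\bar\varphi(K)\big)-o_P(1),\qquad\sigma^2(M)\ge\frac1n\operatorname{tr}\big(M^2\Pi W(K)\big)-o_P(1).$$

Work in an eigenbasis of $K$, and let $\sum'$ run over eigenvalues $\lambda_i\le\bar\lambda$. We have $M_{ii}\ge0$, $(M^2)_{ii}\ge M_{ii}^2$ and $n^{-1}\sum'M_{ii}\to1$. By Cauchy–Schwarz,
$$\begin{aligned}t-\rho(M)&\le\frac1n{\sum}'M_{ii}\,(t-\bar\varphi(\lambda_i))_++o_P(1)\\&\le\Big(\frac1n{\sum}'M_{ii}^2W(\lambda_i)\Big)^{1/2}\Big(\frac1n{\sum}'\frac{(t-\bar\varphi(\lambda_i))_+^2}{W(\lambda_i)}\Big)^{1/2}+o_P(1)\\&\le\sigma(M)\sqrt{\Psi(t)}+o_P(1).\end{aligned}$$
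Since $\bar\varphi$ increases on $[0,\lambda_+]$, we have $\Psi(\rho_*)=0$. This gives the floor.

**Part (c).** The choice $\mathcal K_1=-g_t(K)$ and $\psi(a)\propto-a$ shows that this is a kinship method. Put $m=\mu_0(g_t)>0$. Lemma S1.1 and (S2) give
$$t-\rho(M)\to\frac{\mu_0(g_t(t-\bar\varphi))}m=\frac{\Psi(t)}m,\qquad\sigma^2(M)\to\frac{\mu_0(g_t^2W)}{m^2}=\frac{\Psi(t)}{m^2}.$$
This is equality in (2). The limit of $\rho(M)$ is an average of values of $\bar\varphi$ in $[\rho_*,t]$, which proves the last claim. ∎

## S3 Proof of Proposition 3.2

The proof of Theorem 3.1(a) did not use the law of $U$, so only the floor remains.

Put $v=\sqrt nu_1$, $F=(f_1,\dots,f_q)^T$ and $L=\sqrt{\theta/n}\,ZF$. Given $(Z,F)$, the signs $v_i$ are independent, with probabilities proportional to $e^{\pm L_i}$. Their variances are $\cosh^{-2}L_i$, so
$$\mathbb E\big[|Rv|^2\mid Z,F\big]\ge\sum_iR_{ii}\cosh^{-2}L_i\qquad(R\in\mathcal F).$$

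A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $a$ with probability at most $4e^{-a^2/16}$ (Talagrand, 1995). Apply this to $|Rv|$, which is at most $\sqrt n$. Then $|Rv|^2$ is within $\varepsilon n$ of its conditional mean except with exponentially small probability. A union bound over $\mathcal F$, followed by Cauchy–Schwarz, gives
$$n\rho(M)\ge\sum_i\frac{M_{ii}}{\cosh^2L_i}-o_P(n)\ge\frac{n^2}{\|M\|\sum_i\cosh^2L_i}-o_P(n).$$

Given $F$, the variables $v_iL_i$ are independent $\mathcal N(\omega,\omega)$ with $\omega=\theta|F|^2/n\to\theta/\gamma$. Hence $n^{-1}\sum_i\cosh^2L_i\to(3+e^{4\theta/\gamma})/4$. ∎

## S4 Proof of Theorem 3.3

Choose bounded continuous functions $h_1,\dots,h_k$ with
$$h_l=\varphi_l/W\ \text{ on }[0,\bar\lambda],\qquad h_l(\ell(\theta_i))=\delta_{il}/\eta_l^2\quad(i\le k).$$
Put $h_0=(1-\sum_l\eta_l^2h_l)/(\sigma_\epsilon^2+\sigma_g^2\lambda)$ and $\theta_0=0$. Then $h_i\,d\nu=d\mu_{\theta_i}$ for $0\le i\le k$. By (S1) these measures are linearly independent, so the matrix $J_{ij}=\nu(h_ih_j)$ is positive definite.

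Given the values $c_i=\mu_{\theta_i}(g)$, the least value of $\nu(g^2)$ is $c^TJ^{-1}c$. It is attained in the span of the $h_i$. With $D=\mathrm{diag}(0,\theta_1\eta_1^2,\dots,\theta_k\eta_k^2)$, we obtain
$$R_\kappa=\min_{c_0=1}c^T(J^{-1}+\kappa D)c,\qquad R_\kappa\uparrow R_\infty\ \text{ as }\kappa\to\infty. \tag{S3}$$

The proof of Proposition 2.1 applies along every allowed sequence of $U$ and every convergent sequence of $f$. The law of $\hat\beta_{g(K)}-\beta$ does not depend on $\beta$. This proves attainment.

For the lower bound, take $U$ as in S2 and reveal $T$. Put $\mathcal D=(Z,T,y)$ and
$$\hat u_l=\eta_lh_l(K)y/\sqrt n\quad(l\le k),\qquad\hat u_l=T_l/\sqrt n\quad(l>k).$$
The first lemma says that no function of $\mathcal D$ is correlated with the errors of these estimates.

**Lemma S4.1.** *Let $w$ be a vector of bounded norm, determined by $\mathcal D$ and independent randomness. Under $\mathbb P$, $w^T(u_l-\hat u_l)\to0$.*

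*Proof.* Under $\mathbb Q$, the conditional mean of $v_l$ given $y$ is $\hat v_l=T_l+\sqrt n\,\Pi\hat u_l$. The residual $v_l-\hat v_l$ is centered Gaussian, independent of $y$, with bounded covariance. Thus $\mathbb Q(|w^T(v_l-\hat v_l)|>\varepsilon\sqrt n)$ is exponentially small. Lemma S2.1 gives $w^T(u_l-\hat v_l/\sqrt n)\to0$.

For $l>k$, $\hat v_l/\sqrt n=\hat u_l$. For $l\le k$, their difference is $(I-\Pi)(v_l/\sqrt n-\hat u_l)$. By Lemma S1.1 and (S2), its squared norm tends to $\pi_l-2\pi_l+\pi_l=0$. ∎

Fix $f$ and $\beta=b/\sqrt n$. Let $\hat U$ have columns $\hat u_l$, and define
$$a=U\Theta^{1/2}f+b\,\Omega^{-1}(y/\sqrt n-U\eta),\qquad\hat a=\hat U\Theta^{1/2}f+b\,\Omega^{-1}(y/\sqrt n-\hat U\eta).$$

**Lemma S4.2.** *The law of $(\mathcal D,x)$ under $(b,f)$ is within $o(1)$ in total variation of the law in which $\mathcal D\sim\mathbb P$ and $x\mid\mathcal D\sim\mathcal N(\hat a,I)$.*

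*Proof.* Use $b=0$, $f=0$ as the reference law. Under it, $x\sim\mathcal N(0,I)$ is independent of $(V,Z,y)$. With $\xi=y-\sqrt nU\eta$, the log likelihood ratio of $(V,Z,y,x)$ is
$$x^Ta-\tfrac12f^T\Theta f-\tfrac12\beta^2x^T\Omega^{-1}x.$$

Both $|a|^2$ and $f^T\Theta f+\beta^2x^T\Omega^{-1}x$ equal $f^T\Theta f+\beta^2\operatorname{tr}\Omega^{-1}+o_P(1)$. The likelihood ratio is therefore $\Lambda e^{o_P(1)}$, where $\Lambda=\exp(x^Ta-|a|^2/2)$.

For a large constant $C$, we have $\mathbb E[\Lambda^2;|a|\le C]\le e^{C^2}$ and $\mathbb E[\Lambda;|a|>C]=\mathbb P(|a|>C)\to0$. Hence $\mathbb E[\Lambda(1-e^{o_P(1)})_+]\to0$. Up to $o(1)$ in total variation, we may thus take $(V,Z,y)\sim\mathbb P$ and $x\sim\mathcal N(a,I)$.

Now consider
$$\Delta=a-\hat a=\sum_l\big(\sqrt{\theta_l}f_lI-b\eta_l\Omega^{-1}\big)(u_l-\hat u_l).$$
Reset $\Delta$ to zero when its norm exceeds a large constant, an event of vanishing probability. Given $\mathcal D$, the law of $x$ is then a mixture of the laws $\mathcal N(\hat a+\Delta,I)$. Its $\chi^2$-divergence from $\mathcal N(\hat a,I)$ is
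$$\mathbb E[e^{\Delta^T\Delta'}\mid\mathcal D]-1,$$
where $\Delta'$ is a conditionally independent copy of $\Delta$.

The copy can be generated from $\mathcal D$ and independent randomness, so Lemma S4.1 gives $\Delta^T\Delta'\to0$. By bounded convergence the expected divergence tends to zero, and so does the total variation distance. ∎

Let $\kappa<\infty$. Draw $b\sim\mathcal N(0,\tau)$ and $f\sim\mathcal N(0,\kappa I)$ independently, and reveal $f_l$ for $l>k$. Apart from a known shift, $\hat a=X\alpha$, where $X$ has columns $h_i(K)y/\sqrt n$ for $0\le i\le k$, and
$$\alpha=(b,\sqrt{\theta_1}\eta_1f_1,\dots,\sqrt{\theta_k}\eta_kf_k).$$
By (S2), $X^TX\to J$. The prior covariance of $\alpha$ is $\Gamma=\kappa D+\mathrm{diag}(\tau,0,\dots,0)$.

In the approximating model of Lemma S4.2, the posterior of $b$ is normal. Its variance tends to
$$\sigma_\tau^2=[(J+\Gamma^{-1})^{-1}]_{00}=\min_c\big\{c^T(J^{-1}+\kappa D)c+\tau(c_0-1)^2\big\}.$$
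The mean of a normal posterior minimizes the expected truncated squared error. Lemma S4.2 and dominated convergence transfer the resulting bound on the Bayes risk to the true model. For fixed $B$, the $\liminf$ of the supremum in $\mathcal R_\kappa$ is thus at least
$$\mathbb E\min(\sigma_\tau^2Y^2,B)-B\Pr(|b|>B),\qquad Y\sim\mathcal N(0,1).$$
Let $B\to\infty$ and then $\tau\to\infty$. By (S3), $\mathcal R_\kappa\ge R_\kappa$.

Finally, the supremum over $|f|\le B$ is at least the average over $f\sim\mathcal N(0,\kappa I)$ minus $B\Pr(|f|>B)$. Hence $\mathcal R_\infty\ge\sup_{\kappa<\infty}R_\kappa=R_\infty$. ∎

## S5 Proof of Theorem 3.4

**The zeros of $W$.** The poles $\ell(\theta_1),\dots,\ell(\theta_k)$ are distinct and exceed $\lambda_+$. The function $W$ increases from $-\infty$ to $\infty$ on each of the $k+1$ intervals that they determine, and $W(0)>0$. This locates the zeros as stated, and
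$$W(\lambda)=\sigma_g^2\,\frac{\prod_{j=0}^k(\lambda+s_j)}{\prod_{l=1}^k(\lambda-\ell(\theta_l))}. \tag{S4}$$

**Feasibility.** The $A_j$ are the coefficients in the partial fraction expansion
$$\sum_{j=0}^k\frac{A_j}{1-\theta/p_j}=\frac{\prod_l(1-\theta/\theta_l)}{\prod_j(1-\theta/p_j)}.$$
By (S1), the left side is $\mu_\theta(g_\infty)$ for $\theta=0,\theta_1,\dots,\theta_k$. So $\mu_0(g_\infty)=\sum_jA_j=1$ and $\mu_{\theta_l}(g_\infty)=0$. Comparing leading terms as $\theta\to\infty$ also gives
$$\sum_jA_jp_j=\frac{\prod_jp_j}{\prod_l\theta_l}.$$

**Optimality.** The rational function $g_\infty W$ is bounded at infinity, and its only possible poles are simple ones at the $\ell(\theta_l)$. Hence $g_\infty W=c_0+\sum_lc_l\varphi_l$ for some constants $c_i$. Dividing by $W$, and taking limits at the poles, shows that $g_\infty=\sum_{i=0}^kc_ih_i$ on the support of $\nu$.

Every feasible $g$ therefore has $\nu(gg_\infty)=c_0$, so $\nu(g^2)=c_0+\nu((g-g_\infty)^2)$. It follows that
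$$R_\infty=c_0=\lim_{\lambda\to\infty}g_\infty W=-\sigma_g^2\sum_jA_j(p_j+\gamma)=\sigma_g^2\Big(|p_0|\prod_{l=1}^k\frac{p_l}{\theta_l}-\gamma\Big).$$

**The geometric mean.** For real $p\ne0$,
$$\ell(p)-(1+\gamma+2\sqrt\gamma\cos\phi)=\frac{|p-\sqrt\gamma e^{i\phi}|^2}p.$$
By Jensen's formula, the geometric mean over $\phi$ of its absolute value is $\max(|p|,\gamma/|p|)$. Applying this to each factor in (S4) gives
$$\mathcal G=\sigma_g^2\,\frac{\prod_j|p_j|}{\prod_l\max(\theta_l,\gamma/\theta_l)},$$
which proves (4). The same calculation with $k=0$ gives the value of $R^\circ$ used in §3.2.

**The estimator.** In the Gaussian model, for each $\varepsilon>0$, all eigenvalues of $K$ lie within $\varepsilon$ of $[0,\lambda_+]\cup\{\ell(\theta_l):l\le r\}$ with probability tending to one (Baik and Silverstein, 2006). Each function $-(p_j+\gamma)/(\lambda+s_j)$ is continuous near this set and has $\mu_0$-integral one. We may modify it near its pole to obtain a continuous function $g^{(j)}$. The proof of Proposition 2.1 then gives
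$$\sqrt n\big(\hat\beta(K;s_j)-\beta\big)=x^Tg^{(j)}(K)y_0/\sqrt n+o_P(1).$$
Multiply by $A_j$, sum over $j$, and apply Proposition 2.1 to $\sum_jA_jg^{(j)}$. ∎

## S6 Proof of Proposition 3.5

For large $|p|$, the recurrence gives
$$\sum_{j\ge0}P_j(\lambda)p^{-j}=\frac{p+\gamma}{\ell(p)-\lambda}.$$
Comparing with (S1) shows that $\mu_\theta(P_j)=\theta^j$. The recurrence then gives $\mu_0(\lambda P_j)=\gamma\,1\{j=1\}$ for $j\ge1$.

Since $|y-y_0|=O_P(1)$, (S2) implies
$$S_{ij}\to\nu(P_iP_j),\qquad m_j\to\gamma\sigma_g^2\,1\{j=1\}+\sum_l\eta_l^2\theta_l^j\quad(j\ge1).$$
For $g=\sum_jc_jP_j$ with $c_0=1$, it follows that
$$c^T(S+\kappa H)c\to\nu(g^2)+\kappa\sum_l\theta_l\eta_l^2\,\mu_{\theta_l}(g)^2+\kappa\gamma\sigma_g^2.$$
This is the objective in (3) plus a constant, and the limiting matrix is positive definite.

For $\kappa=\infty$, we have $(Hc)_i\to\sum_l\eta_l^2\theta_l^{i+1}\mu_{\theta_l}(g)$ for $i\ge1$. By the Vandermonde determinant, the limiting constraints are equivalent to $\mu_{\theta_l}(g)=0$ for all $l\le k$. Together with $c_0=1$ they have full rank, because $d\ge k$.

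In either case, the minimizer is a continuous function of $(S,H)$ near the limit. So $\hat c$ exists with probability tending to one and converges to the optimal coefficients. Each $x^TP_j(K)y_0/\sqrt n$ and each $x^TP_j(K)x/n$ is $O_P(1)$. Slutsky's theorem and Proposition 2.1 now give the limit law and the consistency of $\hat c^TS\hat c$.

Finally, polynomials approximate a minimizer of (3) uniformly on the compact support of $\nu$. The constraints can be restored by adding a polynomial of degree at most $k$ whose coefficients tend to zero. The polynomial minima therefore decrease to $R_\kappa$. ∎
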